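\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cB}{\mathcal B}

\title{\LARGE\bf Partial Observability and its Limits for the Heat Equation with Speed-Limited Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small the unobservability index of Kang, Xu and Giraldo can be made for the first $s$ Dirichlet modes of the heat equation, $s$ large, using $p$ point sensors of speed at most $v$. Let $K$ be the largest wave number and $R=(s/(p(1+v/K)))^{1/d}$. In a bounded convex or $C^1$ domain of $\RR^d$, the optimal index for $v\ge K$ is proved to be $Kp^{-1/2}e^{\Theta(R)}$, up to constant factors. For $v<K$ the same lower bound holds, and the exponent in the upper bound gains a factor $L=1+\log(K/v)$. In a cube this gap is closed when $L\le R^{1/11}$: the exponent has order $RL^{1-1/d}$. The upper bounds use paths built from a Cantor set. In a cube, sensors of constant velocity have an exponent of order at least $R^d$.
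\end{abstract}

\section{Introduction}

Partial observability asks how well a finite dimensional part of a state can be estimated from noisy data. Kang, Xu and Giraldo \cite{KXG} measure it for PDEs by an unobservability index, and prove that the index is consistent under well-posed discretizations. See \cite{KI} for the finite dimensional notion. Their first example is a heat equation with one fixed sensor, where the computed index grows rapidly with the number of modes. They also propose the index as a cost function for moving sensors, a program carried out numerically in \cite{KX}. This raises a question: how much can the best motion improve the index?

Moving point observations of parabolic equations are studied in \cite{Kh,CZ}, mainly for uniqueness and controllability. Mobile sampling of band-limited fields is treated in \cite{UV}. For fixed sensors, ill-conditioning is quantified in \cite{AG}, using \cite{BT}. We know of no earlier matching bounds in terms of the number of modes, the number of sensors and their speed.

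In this paper we prove such bounds for the Dirichlet heat equation with a large number $s$ of modes. In convex and $C^1$ domains they match, up to constants in the exponent, whenever the speed $v$ is at least of order $s^{1/d}$. In that range the exponent depends on the $p$ sensors only through the product $pv$, and it stays bounded exactly when $pv$ is at least of order $s^{1+1/d}$. In a cube we also find the order of the exponent for slower sensors, except at extremely small speeds. For instance, with $p$ and $v$ fixed the optimal index in a cube is
$$\exp\big(\Theta(s^{1/d}(\log s)^{1-1/d})\big),$$
while fixed sensors have an index of at least $e^{cs}$.

Section \ref{sec2} describes the issues involved and the earlier ideas that we use. The optimal index is defined in Section \ref{sec3}. The bounds for general domains are proved in Section \ref{sec4}, and those for slow sensors in Section \ref{sec5}. Section \ref{sec6} contains examples.

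\section{Some issues on moving sensors}\label{sec2}

The discussion in this section is informal. The first issue is {\it time}. Choose units in which the highest mode has wave number one. The domain then has volume of order $s$; let $\sigma$ be the speed in these units. A wave packet can be hidden, up to an error $e^{-cn}$, in a ball of radius $n$, and it decays to the same size by time $n$. In that time the sensors come within distance $n$ of a region of volume at most $Cp(1+\sigma)n^d$. The packet escapes them unless this volume is comparable to $s$. This suggests the exponent $(s/(p(1+\sigma)))^{1/d}$. Our proof of this lower bound adapts the use of spectral packets and finite propagation speed for fixed observation regions \cite{Mi,BHT}.

The second issue is {\it dimension}. Observation on a positive fraction of every ball of radius $n$ costs $e^{Cn}$ \cite{Ko}. A sensor, however, sees one point at a time of a changing field, and passing through the ball on a straight line is not enough. Products of thin Cantor sets are known to observe the heat equation \cite{GLMO}, and a smooth curve can be non-pluripolar \cite{DF}. Following these ideas, we place a product of Cantor sets on a Lipschitz graph over the time axis. We combine it with the harmonic extension method of \cite{LR}.

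The third issue is {\it confinement}. A slow sensor stays in a small ball during the life of the high modes. For a ball of radius $r$ and wave numbers up to $K$, the spectral inequality of \cite[Theorem 1.15]{LL} costs $e^{CK\log(1/r)}$. Estimates with this dependence on $r$ are also used on the torus in \cite{LY}. The sharp bound for slow sensors needs a smaller power of the logarithm, which we obtain from the time derivatives of the output.

\section{The optimal unobservability index}\label{sec3}

Let $\Omega\subset\RR^d$, $d\ge1$, be a bounded connected open set that is convex or of class $C^1$. Fix $T>0$ and consider
\begin{equation}\label{heat}
u_t=\Delta u\ \mbox{ in }\Omega,\qquad u=0\ \mbox{ on }\partial\Omega,\qquad y_u(t)=\big(u(\gamma_i(t),t)\big)_{i=1}^p,
\end{equation}
where $\gamma_i:[0,T]\to\overline\Omega$ are the sensor paths. Let $\phi_j$ be real orthonormal eigenfunctions of $-\Delta$, with eigenvalues $\omega_1^2\le\omega_2^2\le\cdots$. The space for estimation is $W_s=\mbox{span}\{\phi_1,\dots,\phi_s\}$.

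\begin{definition}
Given the paths, let
$$\epsilon=\min\{\|y_u\|_{L^2(0,T;\RR^p)}:\ u(0)\in W_s,\ \|u(0)\|_{L^2(\Omega)}=1\}.$$
The optimal unobservability index $U=U(s,p,v)$ is the infimum of $1/\epsilon$ over all choices of $p$ paths with Lipschitz constant at most $v$.
\end{definition}

\noindent{\bf Remark}. By linearity, $1/\epsilon$ is the index of \cite[Definition 1]{KXG}, at every level and along every nominal trajectory. A Galerkin model containing the first $s$ eigenfunctions has exactly the same index, so the bounds below apply to it as well.
\medskip

We write
$$K=\omega_s,\qquad \sigma=\frac vK,\qquad R=\Big(\frac{s}{p(1+\sigma)}\Big)^{1/d},\qquad L=1+\log^+\frac1\sigma .$$
By Weyl's law, $K\asymp s^{1/d}$. The positive constants $c$, $C$, $s_0$ depend only on $\Omega$ and $T$, and $c$, $C$ may change from line to line.

\section{The trade-off between number and speed}\label{sec4}

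\begin{theorem}\label{th1}
Let $\Omega$ be a bounded convex or $C^1$ domain. For all $s\ge s_0$, $p\ge1$ and $v>0$,
$$c\,\frac K{\sqrt p}\,e^{cR}\ \le\ U(s,p,v)\ \le\ \frac K{\sqrt p}\,e^{C(1+R)L}.$$
In particular, the bounds match up to the values of the constants when $v\ge K$, since then $L=1$.
\end{theorem}

The proof uses two lemmas. For a function $h(\tau,\xi)$ on $\mathbb C\times\mathbb C^d$, let $|h|_\varrho$ be its supremum on the closed polydisc of radius $\varrho$ about the origin.

\begin{lemma}\label{curve}
There are constants $C$ and $\rho_0\ge e$, and a $4\sqrt d$-Lipschitz map $g:[0,1]\to[0,1]^d$ with $g(0)=g(1)=0$, with the following property. If $h$ is holomorphic near the polydisc of radius $\rho_0$, then
$$|h|_1\le C\|h\|_g^{1/2}|h|_{\rho_0}^{1/2},\qquad\mbox{where}\quad \|h\|_g^2=\int_0^1|h(\tau,g(\tau))|^2d\tau .$$
\end{lemma}

{\it Proof}. Let $b=2^{d+2}$ and $\mathcal C=\{\sum_{j\ge1}e_jb^{-j}:e_j\in\{0,1\}\}$. For $z=(z_0,\dots,z_d)\in\mathcal C^{d+1}$ put $\tau(z)=\sum_i2^iz_i\in[0,1/2]$. The $j$th digit of $\tau(z)$ in base $b$ is less than $b/2$ and determines the $j$th digits of all the $z_i$. If $z$ and $z'$ first differ at digit $j$, then
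$$|\tau(z)-\tau(z')|\ge b^{-j}/2,\qquad |z_i-z_i'|\le2b^{-j}.$$
Hence $g(\tau(z))=(z_1,\dots,z_d)$ has $4$-Lipschitz components. Set $g(1)=0$ and extend $g$ linearly across the gaps.

Consider the $2^m$ points of $\mathcal C$ whose digits vanish after the $m$th. Given one of them, $2^{m-j}$ others first differ from it at digit $j$. So the product of its distances to the others is at least
$$\prod_{j=1}^m(b^{-j}/2)^{2^{m-j}}\ge(2b^2)^{-2^m}.$$
Take $n\le2^m<2n$. By Lagrange interpolation, a polynomial of degree less than $n$ is bounded on any fixed disc by $C^n$ times its maximum on $\mathcal C$. The map $z\mapsto(\tau(z),z_1,\dots,z_d)$ is a linear isomorphism. Applying the last bound in each $z_i$, we obtain
$$|P|_1\le C^n\max_\tau|P(\tau,g(\tau))|$$
for every polynomial $P(\tau,\xi)$ of total degree less than $n$. The function $P(\tau,g(\tau))$ has Lipschitz constant at most $Cn|P|_1$. Its modulus therefore exceeds half its maximum on an interval of length $C^{-n}$. Thus $|P|_1\le C_0^n\|P\|_g$ for some $C_0\ge2$.

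Let $\rho_0=C_0^2$. The Taylor polynomial $P$ of $h$ of degree $n-1$ satisfies $|h-P|_1\le2\rho_0^{-n}|h|_{\rho_0}$. Therefore
$$|h|_1\le C_0^n\|h\|_g+4C_0^{-n}|h|_{\rho_0},\qquad n\ge1.$$
Since $\|h\|_g\le|h|_{\rho_0}$, optimizing $n$ proves the lemma. $\square$
\medskip

The second lemma is the three-ball inequality for star-shaped sets, which we quote from \cite{AEWZ}.

\begin{lemma}\label{three}
Let $\mathcal O$ be a Lipschitz domain, $x\in\mathcal O$, $0<r_1<r_2<r_3$, and $\cB_i=B(x,r_i)\cap\mathcal O$. Suppose that $\cB_3$ is star-shaped about $x$, and that $H$ is harmonic in $\cB_3$ and vanishes on $B(x,r_3)\cap\partial\mathcal O$. Then
$$\|H\|_{L^2(\cB_2)}\le\|H\|_{L^2(\cB_1)}^{\vartheta}\|H\|_{L^2(\cB_3)}^{1-\vartheta},\qquad\vartheta=\frac{\log(r_3/r_2)}{\log(r_3/r_1)}.$$
\end{lemma}

{\it Proof of Theorem \ref{th1}}. Multiply lengths by $K$ and times by $K^2$. The domain becomes $\Omega_K=K\Omega$, of volume $\asymp s$. The speed limit becomes $\sigma$, we have $\omega_s=1$, and $\epsilon^2$ is multiplied by $K^{2-d}$. In these units we must prove
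\begin{equation}\label{goal}
\epsilon^2\le C\,\frac ps\,e^{-cR}\ \mbox{ for all paths},\qquad \epsilon^2\ge\frac ps\,e^{-C(1+R)L}\ \mbox{ for some paths}.
\end{equation}

{\it The first inequality}. The Dirichlet heat kernel is dominated by the Gaussian kernel, so
\begin{equation}\label{diag}
\sum_je^{-2\omega_j^2}\phi_j(x)^2\le C .
\end{equation}
Let $\mathcal J=\{j\le s:\omega_j\ge1/4\}$, which has at least $cs$ elements. Summing $\|y_u\|^2$ over $u(0)=\phi_j$, $j\in\mathcal J$, gives $\epsilon^2\le Cp/s$. This settles the case of bounded $R$. We may thus assume $n=aR\ge2$, where the small constant $a$ is chosen last.

Let $G$ be the set of points of $\Omega_K$ at distance at least $2n$ from every $\gamma_i([0,n])$. Then $|\Omega_K\setminus G|\le Cp(1+\sigma)n^d=Ca^ds$. For $z\in G$ consider the solution
$$u^z(x,t)=\sum_{j\in\mathcal J}f_t(\omega_j)\phi_j(z)\phi_j(x),\qquad f_t(\omega)=e^{-t\omega^2}\big(e^{-n(\omega-\frac12)^2}+e^{-n(\omega+\frac12)^2}\big).$$
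We claim that, with $C$ and $c_0$ independent of $a$,
\begin{equation}\label{packet}
\int_G|u^z(\gamma_i(t),t)|^2dz\le Ce^{-c_0(n+t)}.
\end{equation}
For $t\ge n$ this follows from (\ref{diag}), because $f_t(\omega_j)\le2e^{-t/16}$ on $\mathcal J$.

Let $t\le n$. For $j\notin\mathcal J$ we have $f_t(\omega_j)\le Ce^{-n/16}e^{-\omega_j^2}$, so by (\ref{diag}) we may extend the sum to all $j$. As a function of $z$, it is then $f_{t-1}(\sqrt{-\Delta})h$, where $h$ is the heat kernel at time one with pole $\gamma_i(t)$. The function $f_{t-1}$ is a sum of two Gaussians of bounded height, whose quadratic coefficient $n+t-1$ lies in $[n/2,2n]$. Hence
$$f_{t-1}(\omega)=\int_\RR\psi(\tau)\cos(\tau\omega)\,d\tau,\qquad|\psi(\tau)|\le Cn^{-1/2}e^{-\tau^2/(8n)}.$$
The part of $h$ outside $B(\gamma_i(t),n)$ has norm at most $Ce^{-cn}$. The part inside has bounded norm. By finite propagation speed, its image under $\cos(\tau\sqrt{-\Delta})$ vanishes on $G$ for $|\tau|<n$. Since $\int_{|\tau|\ge n}|\psi|\le Ce^{-cn}$, (\ref{packet}) follows.

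Fix $\delta\in(0,1/4)$ with $4\delta^2\le c_0$. By Weyl's law, at least $cs$ indices satisfy $|\omega_j-1/2|\le\delta$. Using (\ref{diag}) on $\Omega_K\setminus G$, and then (\ref{packet}),
$$\epsilon^2e^{-c_0n/2}(c-Ca^d)s\le\epsilon^2\int_G\|u^z(0)\|^2dz\le\int_G\|y_{u^z}\|^2dz\le Cp\,e^{-c_0n}.$$
A small $a$ gives the first inequality in (\ref{goal}).

{\it The paths}. Let $r=c_1(1+R)$ with $c_1$ small, so that $r/K\le Cc_1$. Choose a maximal $r$-separated net among the points of $\Omega_K$ at distance at least $r$ from the boundary. By the interior cone condition, the balls of radius $C_1r$ about the net points cover $\Omega_K$, where $C_1\ge1$ depends only on $\Omega$.

For each net point $x$, the set $B(x,4C_1r)\cap\Omega_K$ is star-shaped about $x$. This is clear for convex $\Omega$. If $\Omega$ is $C^1$, let $x'$ be a nearest boundary point to $x$ and $\mathbf n$ the outer normal. At a boundary point $z$ in this ball,
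$$(z-x)\cdot\mathbf n(z)=(z-x')\cdot\mathbf n(z)+|x'-x|\,\mathbf n(x')\cdot\mathbf n(z)\ge r/2$$
for small $c_1$, by uniform continuity of the normal. So a ray from $x$ cannot re-enter $\Omega_K$ within the ball. We now fix $c_1$. Constants and fixed powers of $r$ can then be absorbed in $e^{Cr}$.

Join two net points if their distance is at most $2C_1r$. This graph is connected and has bounded degree. A walk around a spanning tree is a closed tour of at most $Cs/r^d\le Cp\lceil\sigma\rceil$ steps, which meets each net point at least once and at most $C$ times. Call every $l$th point of the tour a {\it station}. Choose the constant $l$ so that the number $n_1$ of stations is at most $p\lceil\sigma\rceil$. Note also that $n_1\le Cs$.

List the stations cyclically, and give each sensor the next $\lceil\sigma\rceil$ entries of the list. Let $\theta=C_2r/\lceil\sigma\rceil$. During a visit to the station $x$ that begins at time $t_x$, the sensor follows
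$$x+c_2r\min(1,\sigma)\,g\big((t-t_x)/\theta\big),\qquad t_x\le t\le t_x+\theta,$$
where $c_2$ is a small constant. If it has another station, then $\sigma>1$, and it travels there in time $\theta$ along a path in $\Omega_K$ of length at most $Cr$. After its last visit it rests. For large $C_2$ the speed never exceeds $\sigma$. All visits end before time $2C_2r$, which is less than $K^2T$ for $s\ge s_0$.

{\it The second inequality}. Let $u(0)\in W_s$ have norm one. At each station $x$ select the visit during which the mean square of the sensor's reading is least, and call this mean square $Y_x^2$. Every station has at least $p\lceil\sigma\rceil/(2n_1)$ visits. With sums over $x$ running over the stations,
\begin{equation}\label{Y}
Y^2:=\sum_xY_x^2\le\frac{2n_1}{p\lceil\sigma\rceil\theta}\|y_u\|^2\le C\,\frac sp\,\|y_u\|^2 .
\end{equation}

The function $H(\cdot,z)=\cosh(z\sqrt{-\Delta})u(0)$ is harmonic in $\Omega_K\times\RR$ and vanishes on the boundary. So does each $\Delta^jH$, where $\Delta$ acts on the first $d$ variables. Their $L^2$ norms on $|z|\le4C_1r$ are at most $e^{Cr}$, uniformly in $j$. Let $\cB(x,\varrho)$ be the ball of radius $\varrho$ about $(x,0)$, intersected with $\Omega_K\times\RR$. A harmonic function in a full ball of radius $r$ extends holomorphically to a polydisc of radius $cr$, where it is bounded by $Cr^{-(d+1)/2}$ times its $L^2$ norm. Apply this in $\cB(x,r)$ to each term of $u(t)=\sum_jt^j\Delta^jH(\cdot,0)/j!$. These balls have bounded overlap. For small $c_2$, Minkowski's inequality gives
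\begin{equation}\label{M}
\sum_xM_x^2\le e^{Cr},
\end{equation}
where $M_x$ is the supremum of $|u(x+\zeta,t)|$ over complex $|\zeta_i|\le c_2\rho_0r$ and $|t|\le(2+\rho_0)C_2r$.

By Lemma \ref{curve}, $|u(x+\zeta,t_x)|\le C(Y_xM_x)^{1/2}$ for $|\zeta_i|\le c_2r\min(1,\sigma)$. Let $E_x$ be the supremum of the same function for $|\zeta_i|\le c_2r$. Hadamard's three-circle theorem gives $E_x\le CY_x^{1/(2L)}M_x^{1-1/(2L)}$. By H\"older's inequality,
\begin{equation}\label{E}
E:=\Big(\sum_xE_x^2\Big)^{1/2}\le e^{Cr}Y^{1/(2L)}.
\end{equation}

Next we return from the different times $t_x$ to time zero. Let
$$a_j^2=\sum_x\|\Delta^ju(t_x)\|^2_{L^2(B(x,c_2r/2))}.$$
Cauchy's estimates give $a_j\le e^{Cr}E\,(j!)^2(C/r)^{2j}$. The bound (\ref{M}), applied to the solution $\Delta^ju$, gives $a_j\le e^{Cr}$. Combining the two,
$$a_j\le e^{Cr}E^{1/4}\big(j!\,(C/r)^j\big)^{1/2}.$$
Now $H(\cdot,z)=\sum_jb_j(-\Delta)^ju(t_x)$, where the $b_j$ are the Taylor coefficients of $\lambda\mapsto\cosh(z\sqrt\lambda)e^{t_x\lambda}$. For $|z|\le r$ this function is bounded by $e^{Cr(1+|\lambda|)}$, so $|b_j|\le e^{Cr}(Cr)^j/j!$. Hence
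$$\Big(\sum_x\|H\|^2_{L^2(\cB(x,c_2r/2))}\Big)^{1/2}\le e^{Cr}E^{1/4}\sum_j\Big(\frac{(Cr)^j}{j!}\Big)^{1/2}\le e^{Cr}E^{1/4}.$$

Finally, apply Lemma \ref{three} with radii $c_2r/2$, $3C_1r$, $4C_1r$, and sum with H\"older's inequality. Each middle ball contains the small ball at the next point of the tour. After $l$ repetitions, the middle balls used so far cover $\Omega_K\times(-r,r)$. Therefore
$$\sqrt{2r}\le\|H\|_{L^2(\Omega_K\times(-r,r))}\le e^{Cr}E^c .$$
By (\ref{E}), $Y\ge e^{-CrL}$. With (\ref{Y}), this is the second inequality in (\ref{goal}). $\square$

\section{Slow sensors in a cube}\label{sec5}

For $v<K$, Theorem \ref{th1} leaves a factor $L$ in the exponent undecided. In a cube the correct factor is $L^{1-1/d}$.

\begin{theorem}\label{th2}
Let $\Omega=(0,\pi)^d$, $s\ge s_0$, $p\ge1$ and $0<v\le K$. If $L\le R^{1/11}$, then
$$c\,\frac K{\sqrt p}\exp\big(cRL^{1-1/d}\big)\ \le\ U(s,p,v)\ \le\ C\,\frac K{\sqrt p}\exp\big(CRL^{1-1/d}\big).$$
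\end{theorem}

By Theorem \ref{th1} we may assume that $L$ exceeds a large constant. Put $A=L^{1-1/d}$ and $Q=L^{1/d}$. The upper bound rests on four lemmas about interpolation on a shifted lattice $\Lambda=\beta+\ZZ^d$. In these lemmas $N\ge L^9$, and the constants do not depend on $\beta$.

For a power series $F=\sum f_{\alpha j}\xi^\alpha\omega^j$ in $(\xi,\omega)\in\mathbb C^d\times\mathbb C$, define
$$\|F\|_N=\sum|f_{\alpha j}|(e^LN)^{|\alpha|}(eN)^j,\qquad F[k]=F(k,|k|).$$
This norm is submultiplicative. A set $S\subset\Lambda_N=\{k\in\Lambda:|k|\le N\}$ {\it has cost $B$ at scale $N$} if there are $F_k$, even in $\omega$, with
$$\|F_k\|_N\le e^B,\qquad F_k[k']=\delta_{kk'}\qquad(k,k'\in S).$$
We only use costs $B\ge L+\log N$. Parts (a) and (c) of the first lemma are versions of classical arguments for nonharmonic Fourier series \cite{Ka,Ha}.

\begin{lemma}\label{tools}
(a) Let $G_k$ be even in $\omega$, with $\|G_k\|_N\le e^B$, and let $|\varpi(k)|\ge e^{-B}$. If
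\begin{equation}\label{dominant}
\sum_{k'\in S}\Big|\frac{G_k[k']}{\varpi(k')}-\delta_{kk'}\Big|\le\frac14\qquad(k\in S),
\end{equation}
then $S$ has cost $CB$. Evenness is not needed if $|k|>N/2$ on $S$.

(b) If $S$ has cost $B$, then it has cost $CB$ with polynomials $F_k$ whose monomials satisfy $L|\alpha|+j\le CB$. Hence it has cost $CB(1+\log(N'/N))$ at any scale $N'\ge N$.

(c) A union of sets of costs $B_i$ has cost $C\sum B_i$.
\end{lemma}

{\it Proof}. (a) The matrix $(G_k[k']/\varpi(k'))$ has an inverse $X$ with absolute row sums at most $2$, even if $1/4$ is replaced by $1/2$. Take $F_k=\varpi(k)^{-1}\sum X_{kk'}G_{k'}$. If the $G_k$ are not even, first replace them by
$$G_k(\xi,\omega)e^{b\omega/N}+G_k(\xi,-\omega)e^{-b\omega/N},$$
and replace $\varpi(k)$ by $\varpi(k)e^{b|k|/N}$. The sum in (\ref{dominant}) grows by at most $CN^de^{2B-b}$, which is below $1/4$ for $b=CB$.

(b) Deleting the terms with $L|\alpha|+j>CB$ changes each value $F_k[k']$ by at most $e^{B-CB}$. Apply the proof of (a) with $\varpi=1$.

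(c) For $k\notin S_i$, the function $1-\sum_{k'\in S_i}\ell_{k'}F_{k'}$ equals $1$ at $k$ and vanishes on $S_i$. Here $\ell_{k'}=(\xi_j-k_j)/(k'_j-k_j)$ for a coordinate with $k_j'\ne k_j$. Its norm is at most $e^{CB_i}$. For $k\in S_i$ use $F_k$ instead, and multiply over $i$. $\square$
\medskip

Let $\mathcal A=\{k\in\Lambda:N/2<|k|\le N\}$ and $D=\eta N/A$, where $\eta\le1/12$ is an absolute constant chosen in Lemma \ref{plane}. A vector $\nu\in\ZZ^d$ {\it resonates} with $k$ if $0<|\nu|\le Q$ and $|\nu\cdot k|\le D$. We then call $k$ resonant.

For $M\ge1$ let $M'$ be the least odd integer that is at least $M$. Define the polynomial $\kappa_M$ by $\kappa_M(\sin t)=\sin(M't)/(M'\sin t)$. It has degree at most $2M$, the moduli of its coefficients sum to at most $e^{CM}$, and
$$\kappa_M(0)=1,\qquad|\kappa_M(t)|\le\min\big(1,1/(M|t|)\big)\quad(-1\le t\le1).$$

\begin{lemma}\label{kernel}
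The set of nonresonant points of $\mathcal A$ has cost $CNA$. If $d\ne2$, so does $\mathcal A$.
\end{lemma}

{\it Proof}. Let $\varphi(t)=t/(1+t^2)$, let $b$ be a large constant, and set
\begin{multline*}
g_k=\kappa_{bN^2/D}\Big(\frac{\omega^2-|k|^2}{N^2}\Big)\prod_{i=1}^d\kappa_{bN/Q}\Big(\frac{\xi_i-k_i}{2N}\Big)\\
\times\prod_{0<|\nu|\le Q}\kappa_{bD/|\nu|^2}\Big(\varphi\Big(\frac{\nu\cdot\xi}{4D}\Big)-\varphi\Big(\frac{\nu\cdot k}{4D}\Big)\Big).
\end{multline*}
Each factor equals one at $k$ and has modulus at most one on $\mathcal A$. Define a norm on $\RR^d$ by
$$|n|_k=\max\Big\{\frac{|n|}Q,\ \frac{|n\cdot k|}D,\ \frac{|\nu\cdot n|}{|\nu|^2}\mbox{ for all $\nu$ resonating with $k$}\Big\}.$$
Every nonzero $n\in\ZZ^d$ has $|n|_k\ge1$. Indeed, if the first two terms are less than one, we can take $\nu=n$. By packing, at most $(2t+1)^d$ integer vectors satisfy $|n|_k\le t$.

Let $k+n\in\mathcal A$ with $0<|n|\le\sqrt D$. We claim that $|g_k[k+n]|\le C/(b|n|_k)$. If the maximum is the first term, use the factor of a largest coordinate of $n$. If it is the second, then $|n|^2\le D\le|n\cdot k|$, so $||k+n|^2-|k|^2|\ge|n\cdot k|$, and we use the factor in $\omega$. Otherwise use the factor of the maximizing $\nu$. Since $Q^4\le D$, both arguments of $\varphi$ lie in $[-1/2,1/2]$, where $\varphi'\ge c$. This proves the claim.

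For $|n|>\sqrt D$ we have $|g_k[k+n]|\le CQ/(b|n|)\le C/(b|n|^{1/2})$. Consequently
$$\sum_{k'\ne k}|g_k[k']|^{2d+2}\le Cb^{-2d-2}\le1/4.$$
The functions $g_k^{2d+2}$ have a common denominator $\varpi\ge1$, a product of powers of $1+(\nu\cdot\xi/4D)^2$. The polynomials $G_k=\varpi g_k^{2d+2}$ satisfy (\ref{dominant}). As $\|\nu\cdot\xi/4D\|_N\le e^{2L}$,
$$\log\|G_k\|_N\le C\Big(NA+\frac{LN}Q+LD\sum_{0<|\nu|\le Q}|\nu|^{-2}\Big).$$
For $d\ge3$ the sum is at most $CQ^{d-2}$, so all three terms are $O(NA)$. For the nonresonant points, in any dimension, we omit the product over $\nu$ and the third term disappears. For $d=1$ no point of $\mathcal A$ is resonant. Lemma \ref{tools}(a) completes the proof. $\square$
\medskip

For $d=2$ the last sum is of order $\log Q$. To avoid this loss we use the fact that $e^{2\pi i\nu\cdot k}$ is constant on $\Lambda$, together with Hermite's interpolation formula.

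\begin{lemma}\label{hermite}
There is an absolute constant $\Gamma$ with the following property. For integers $1\le J\le\mu$ there are polynomials $a_{jl}(z)$ such that, for complex $|z|\le1/2$, we have $\sum|a_{jl}(z)|\le\Gamma^\mu$, and
$$\Psi_z(w)=\sum_{|j|\le J}\ \sum_{0\le l<\mu}a_{jl}(z)(w/\mu)^le^{2\pi ijw}$$
satisfies $|e^{2\pi izw}-\Psi_z(w)|\le e^{-J\mu}$ for real $|w|\le\mu/\Gamma$.
\end{lemma}

{\it Proof}. Let $\Pi(\zeta)=\zeta\prod_{j=1}^J(1-\zeta^2/j^2)$. For $|z|=1/2$, the residue theorem gives
$$\frac1{2\pi i}\oint_{|\zeta|=5J}\frac{\Pi(z)^\mu e^{2\pi i\zeta w}}{\Pi(\zeta)^\mu(\zeta-z)}\,d\zeta=e^{2\pi izw}-\Psi_z(w),$$
where
$$a_{jl}(z)=\frac1{2\pi i}\oint_{|\zeta-j|=1/4}\frac{\Pi(z)^\mu\,(2\pi i\mu(\zeta-j))^l}{\Pi(\zeta)^\mu\,(z-\zeta)\,l!}\,d\zeta .$$
These residues are polynomials in $z$. By the maximum principle it suffices to prove both bounds for $|z|=1/2$, where $|\Pi(z)|\le1$.

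On the large circle $|\Pi|\ge24^J\ge e^{3J}$. If $\Gamma\ge10\pi$, the error is thus at most $2e^{-2J\mu}\le e^{-J\mu}$. On the small circles, $|\sin\pi\zeta|\ge c$, and $|1-\zeta^2/m^2|\le1+1/(8m^2)$ for $m>J$. The product formula for the sine gives $|\Pi|\ge c$ there. Hence $\sum|a_{jl}|\le(2J+1)c^{-\mu}e^{\pi\mu/2}\le\Gamma^\mu$ for large $\Gamma$. $\square$
\medskip

We record two consequences, for real $w$. Put $P_\mu(w)=1+(w/(4\Gamma\mu))^{2\mu}$. Then
\begin{equation}\label{psi}
|\Psi_z(w)|\le(4\Gamma^2)^\mu P_\mu(w).
\end{equation}
By Cauchy's formula, $P_\mu(w)-1=\int e^{2\pi izw}d\lambda(z)$ for a measure $\lambda$ on $|z|=1/2$ of total variation at most $(4\Gamma)^{-2\mu}$. By (\ref{psi}), $|\int\Psi_z\,d\lambda|\le4^{-\mu}P_\mu$. So $\chi_{J,\mu}=(P_\mu-1-\int\Psi_z\,d\lambda)/P_\mu$ satisfies
\begin{equation}\label{chi}
|\chi_{J,\mu}|\le2,\qquad|\chi_{J,\mu}|\ge\tfrac12\mbox{ for }|w|\ge8\Gamma\mu,\qquad|\chi_{J,\mu}|\le e^{-J\mu}\mbox{ for }|w|\le\mu/\Gamma .
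\end{equation}

\begin{lemma}\label{plane}
If $d=2$ and $\eta$ is small enough, the set of resonant points of $\mathcal A$ has cost $CNA$.
\end{lemma}

{\it Proof}. Here $A=Q=\sqrt L$. Below, $\nu$ and $\nu'$ are primitive integer vectors of length at most $A$. The resonant points are covered by the sets
$$S_\nu=\{k\in\mathcal A:\ \nu\cdot k\ge0,\ |\det(\nu,k)|\le D\}.$$
Define
$$w_\nu=|\nu|\omega-\nu\cdot\xi,\qquad V_\nu=\frac{2D^2}{N|\nu|},\qquad M_\nu=\frac D{|\nu|^2}=\frac{A}{2\eta|\nu|}V_\nu .$$
Both $V_\nu$ and $M_\nu$ are at least $cN/A^3$, so they exceed any fixed multiple of $A^2+\log N$.

Fix $k\in S_\nu$, and for $\nu'\neq\nu$ put $m=m(\nu')=\max(1,|\det(\nu',\nu)|)$. We have
\begin{equation}\label{sep}
0\le w_\nu[k]\le V_\nu,\qquad w_{\nu'}[k]\ge\frac{m^2V_{\nu'}}{64\eta^2}\quad(\nu'\ne\nu).
\end{equation}
The first bound follows from $\det(\nu,k)^2=w_\nu[k](|\nu||k|+\nu\cdot k)$. The second is immediate for $\nu'=-\nu$. Otherwise, use $\nu\cdot k\ge|\nu|N/3$ in
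$$|\nu|^2\det(\nu',k)=(\nu\cdot k)\det(\nu',\nu)+(\nu\cdot\nu')\det(\nu,k).$$
This gives $|\det(\nu',k)|\ge Dm/(4\eta)$, while $\det(\nu',k)^2\le2|\nu'|Nw_{\nu'}[k]$. In particular the sets $S_\nu$ are disjoint. We build a function for $k$ in three steps.

{\it Step 1: separation within $S_\nu$}. Write $w=w_\nu$, $M=M_\nu$, $V=V_\nu$ and $x=\det(\nu,k)$. Consider the points $k'\ne k$ of $S_\nu$ with $\nu\cdot k'=\nu\cdot k$. Their values $x'=\det(\nu,k')$ are distinct members of $x+|\nu|^2\ZZ$, so there are at most $2M$ of them. At most one has $|x'+x|<|\nu|^2/2$. If there is one, let $\ell=(\det(\nu,\xi)-x')/(x-x')$; otherwise let $\ell=1$. Then $|\ell|\le2N$ on $\mathcal A$. For the remaining points,
$$1\ge\frac{|w[k']-w[k]|}V=\frac{|x'^2-x^2|}{V|\nu|(|k|+|k'|)}\ge\frac{|x'-x|}{2D}\cdot\frac{|x'+x|}{2D}.$$
For either sign, the $i$th smallest of the numbers $|x'\pm x|/(2D)$ is at least $i/(8M)$. Their product is therefore at least $e^{-8M}$. With a product over these remaining points, set
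$$f=\int_{-1/2}^{1/2}e^{2\pi it(|\nu|\omega-w-\nu\cdot k)}dt\ \prod_{k'}\frac{\sin((w-w[k'])/V)}{\sin((w[k]-w[k'])/V)}.$$
At a point $k''\in\Lambda$ the integral is one if $\nu\cdot k''=\nu\cdot k$, and zero otherwise. Hence $(\ell f)[k'']=\delta_{kk''}$ on $S_\nu$.

Expanding the sines shows that $f$ is a superposition of functions $e^{2\pi i(t|\nu|\omega+(j+z)w)}$, with $|t|,|z|\le1/2$ and integers $|j|\le CA/|\nu|$. Its total variation is at most $2^{2M}e^{16M}\le e^{18M}$. Let $\mu$ be the largest power of two not exceeding $2\Gamma V$, and let $J=\lceil20M/\mu\rceil\le CA/|\nu|$. Replace each $e^{2\pi izw}$ by $\Psi_z(w)$, and multiply the result by $\ell P_\mu(w[k])/P_\mu(w)$. Call this function $f_k$. Since $\mu\le4\Gamma\eta M$, Lemma \ref{hermite} and (\ref{psi}) give, for small $\eta$,
$$|f_k[k']-\delta_{kk'}|\le e^{-M}\ \mbox{ on }S_\nu,\qquad|f_k[k']|\le e^{20M}\ \mbox{ on }\mathcal A.$$

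{\it Step 2: suppression of $S_{\nu'}$ for $\nu'\ne\nu$ and $|\nu'|\le2|\nu|$}. For $q=1,2,4,\dots\le A$, let $r_q=Nq^{-2}(A/q)^{1/4}$. Call such a $\nu'$, with $q\le|\nu'|<2q$, {\it near} if $S_{\nu'}$ has a point within distance $r_q$ of $k$. The directions of these vectors lie in an arc of length $Cr_q/N$ and are $1/(4q^2)$-separated. So there are at most $C(A/q)^{1/4}$ of them for each $q$. Also, each value of $\det(\nu',\nu)$ occurs at most five times with $|\nu'|\le2|\nu|$. Therefore
\begin{equation}\label{near}
\sum_{\nu'\ {\rm near}}\big(m(\nu')^{-2}+(|\nu'|/A)^{1/2}\big)\le C.
\end{equation}

For a near $\nu'$, let $\mu$ be the largest power of two not exceeding $2\Gamma V_{\nu'}\min(m^2,(A/|\nu'|)^{1/2})$, and let $J=\lceil32M_{\nu'}/\mu\rceil$. Then
\begin{equation}\label{type}
J|\nu'|\le CA\big(m^{-2}+(|\nu'|/A)^{1/2}\big),
\end{equation}
and in particular $J\le\mu$. Take $\eta\le1/(32\Gamma)$. By (\ref{chi}) and (\ref{sep}), the factor $\chi_{J,\mu}(w_{\nu'})/\chi_{J,\mu}(w_{\nu'}[k])$ has modulus at most $4$ on $\mathcal A$, and at most $2e^{-32M_{\nu'}}$ on $S_{\nu'}$.

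For the vectors that are not near, use the single factor
$$\prod_{q:\ r_q\le2N}\ \prod_{i=1,2}\kappa_{8N/r_q}\Big(\frac{\xi_i-k_i}{2N}\Big)^{\lceil32D/q^2\rceil}.$$
Its modulus is at most one on $\mathcal A$. It is at most $e^{-32M_{\nu'}}$ on each of these $S_{\nu'}$, because $2\sqrt2/8<1/e$. Its degree is at most $C\sum_qD(q/A)^{1/4}\le CN/A$.

{\it Step 3: the product}. Let $g_k$ be the product of $f_k$ and the factors of Step 2. Those factors equal one at $k$, and there are at most $CA^2$ of them. For $k'\in S_{\nu'}$ we obtain
$$\big|g_k[k']e^{32(M_{\nu'}-M_\nu)}-\delta_{kk'}\big|\le\begin{cases}e^{-M_\nu/2},&\nu'=\nu,\\ e^{21M_\nu-32M_\nu},&\nu'\ne\nu,\ |\nu'|\le2|\nu|,\\ e^{21M_\nu-24M_\nu},&|\nu'|>2|\nu|.\end{cases}$$
The last case uses $M_{\nu'}\le M_\nu/4$.

Let $\mathcal P$ be the product of $P_\mu(w_{\nu'})$ over all $\nu'$ and all powers of two with $\Gamma V_{\nu'}<\mu\le2\Gamma V_{\nu'}(A/|\nu'|)^{1/2}$. It is a common denominator of all the $g_k$. The sum of these numbers $\mu$ is at most
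$$CNA^{-3/2}\sum_{\nu'}|\nu'|^{-3/2}\le CN/A.$$
Put $G_k=e^{-32M_\nu}\mathcal Pg_k$, and $\varpi(k')=e^{-32M_{\nu'}}\mathcal P[k']\ge e^{-32D}$ on $S_{\nu'}$. Then (\ref{dominant}) holds.

In $G_k$, replace every $e^{2\pi ijw_{\nu'}}$, $j\in\ZZ$, by $e^{2\pi ij(|\nu'|\omega-\nu'\cdot\beta)}$, including the case $\nu'=\nu$. This changes no value on $\Lambda$, and all exponentials now depend on $\omega$ alone. By Step 1, (\ref{near}) and (\ref{type}), their total frequency is at most $CA$. They contribute at most $CNA$ to $\log\|G_k\|_N$. Since $\|w_{\nu'}/\mu\|_N\le e^{2L}$, the polynomial factors and the coefficients contribute at most $CLN/A=CNA$. Lemma \ref{tools}(a) completes the proof. $\square$
\medskip

{\it Proof of Theorem \ref{th2}}. By odd periodic extension, a solution with $u(0)\in W_s$ has the form
\begin{equation}\label{fourier}
u(x,t)=\sum_kc_ke^{ik\cdot x-|k|^2t},
\end{equation}
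where $k\in\ZZ^d$, $|k|\le K$, and $\sum|c_k|^2\asymp\|u(0)\|^2$.

{\it The upper bound}. Let $p_1=\lfloor p^{1/d}\rfloor$ and $N=K/p_1$. Then $N\asymp R$ and $N\ge L^{10}$. We first show that $\Lambda_N$ has cost $CNA$. Split it into annuli of outer radii $2^{-i}N>N/L$ and a ball of radius $N_0\in(N/(2L),N/L]$. By Lemmas \ref{tools}, \ref{kernel} and \ref{plane}, the $i$th annulus has cost $C(1+i)2^{-i}NA$ at scale $N$. The ball has cost $CN_0L\le CN$, as the polynomials
$$\prod_{i=1}^d\ \prod_{1\le j\le2N_0}\big(1-(\xi_i-k_i)^2/j^2\big)$$
show. Now use Lemma \ref{tools}(c).

Let $\theta=A/N$, $\varrho=\sigma/(4\sqrt d)$ and $\gamma(t)=\varrho g(t/\theta)$ for $0\le t\le\theta$. This path has speed at most $\sigma N$. Consider any sum $u$ of the form (\ref{fourier}) over $k\in\Lambda_N$, with $\sum|c_k|=1$. Let $Y^2$ be the mean of $|u(\gamma(t),t)|^2$ on $[0,\theta]$. The function $h(\tau,\xi)=u(\varrho\xi,\theta\tau)$ satisfies $|h|_{\rho_0}\le e^{CNA}$. By Lemma \ref{curve} and Cauchy's estimates,
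$$\Big|\sum_kc_k\Big(\frac kN\Big)^\alpha\Big(\frac{|k|}N\Big)^{2j}\Big|\le\frac{\alpha!}{(N\varrho)^{|\alpha|}}\,\frac{j!}{(NA)^j}\,e^{CNA}Y^{1/2}\le e^{CNA}Y^{1/2}$$
whenever $L|\alpha|+2j\le CNA$. Here we used $1/\varrho\le Ce^L$ and $|\alpha|\le CN$. With the polynomials of Lemma \ref{tools}(b),
$$|c_k|=\Big|\sum_{k'}c_{k'}F_k[k']\Big|\le e^{CNA}Y^{1/2}.$$
Summing over $k$ gives $Y\ge e^{-CNA}$. By homogeneity, for arbitrary coefficients and every $\beta$,
\begin{equation}\label{one}
\int_0^\theta|u(\gamma(t),t)|^2dt\ge e^{-CNA}\sum_k|c_k|^2 .
\end{equation}

Place $p_1^d$ sensors on the paths $(2\pi j+\gamma(p_1^2t))/p_1$, $j\in\{1,\dots,p_1\}^d$, and let them rest after time $\theta/p_1^2\le T$. Their speed is at most $v$. Folding them into the cube by reflections preserves $|u|$ and the speed limit. Split the solution (\ref{fourier}) according to the residue of $k$ modulo $p_1$. Each part has the form $u_\beta(p_1x,p_1^2t)$, where $u_\beta$ has frequencies in a set $\Lambda_N$. By the discrete Parseval identity and (\ref{one}),
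$$\|y_u\|^2\ge p_1^{d-2}\sum_\beta\int_0^\theta|u_\beta(\gamma(t),t)|^2dt\ge c\,\frac p{K^2}\,e^{-CRA}\|u(0)\|^2 .$$

{\it The lower bound}. Take any admissible paths. Let $n=\lceil aRA\rceil$ and $m=\lceil aRA/L\rceil$, with $a$ a small constant, and let $t_0=n/(eK)^2$. The eigenfunctions with $K/2\le|k|<K$ span a subspace of $W_s$ of dimension at least $cs$. On it impose
$$\partial_x^\alpha\partial_t^ju(\gamma_i(0),0)=0\qquad(|\alpha|<m,\ j<n,\ i\le p).$$
Since $\partial_1^2u=\partial_tu-\sum_{l>1}\partial_l^2u$, it suffices to impose the conditions with $\alpha_1\le1$, $|\alpha|<m$ and $j<2n$. Their number is at most $4pm^{d-1}n\le4(2a)^ds$. For small $a$, a subspace $W'$ of dimension at least $cs$ remains.

Let $u(0)\in W'$, $t\le t_0$ and $z=\gamma_i(t)-\gamma_i(0)$, so that $|k\cdot z|\le\sigma n/e^2$. In (\ref{fourier}) replace $e^{ik\cdot z}$ and $e^{-|k|^2t}$ by their Taylor polynomials of degrees $m-1$ and $n-1$. The resulting sum is zero. The two remainders are at most $(2Le^{-L})^m\le e^{-n/4}$ and $e^{-n}$. Hence
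\begin{equation}\label{small}
|u(\gamma_i(t),t)|\le Ce^{-cn}\sum_k|c_k|\qquad(t\le t_0).
\end{equation}
For $t\ge t_0$ we have $|u|\le e^{-K^2t/4}\sum|c_k|$. So at every time the functional $u(0)\mapsto u(\gamma_i(t),t)$ has norm at most $CK^{d/2}e^{-c(n+K^2t)}$ on $W'$. Summing $\|y_u\|^2$ over an orthonormal basis of $W'$ gives
$$cs\,\epsilon^2\le CpK^{d-2}e^{-cn}.$$
This is the lower bound. $\square$

\section{Examples}\label{sec6}

\noindent{\bf Example 1}. Let $d=1$ and $p=1$. Up to scaling, this is the heat equation of \cite{KXG}, and $R\asymp s^2/(s+v)$. By Theorem \ref{th1} the index is at least $e^{cs}$ along every path of speed $O(s)$. So the loss of observability found there for a fixed sensor cannot be cured by motion at such speeds. The best possible order is $U\asymp s$, and it is reached exactly when $v$ is at least of order $s^2$. $\Box$
\medskip

\noindent{\bf Example 2}. Fix $p$ and $\alpha$, and let $v=s^\alpha$. As $s\to\infty$, the two theorems give the following.
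\begin{center}
\begin{tabular}{lll}
Speed & Optimal index & Domain\\ \hline
$\alpha<1/d$ & $\log U\asymp s^{1/d}(\log s)^{1-1/d}$ & cube\\
$1/d\le\alpha<1+1/d$ & $\log U\asymp s^{(1+1/d-\alpha)/d}$ & convex or $C^1$\\
$\alpha\ge1+1/d$ & $U\asymp s^{1/d}$ & convex or $C^1$
\end{tabular}
\end{center}
More generally, for fixed $p$, Theorem \ref{th1} shows that $U$ is polynomial in $s$ exactly when $v$ is at least of order $s^{1+1/d}/(\log s)^d$. $\Box$
\medskip

The last example shows that simple paths cannot replace the path of Lemma \ref{curve} when $d\ge2$.
\medskip

\noindent{\bf Example 3}. In the cube, suppose that the $p$ paths have speed at most $v\ge0$ and consist of $\ell\ge p$ pieces of constant velocity in total. Then, for $s\ge s_0$,
\begin{equation}\label{straight}
\frac1\epsilon\ge c\,\frac K{\sqrt p}\exp\Big(\frac{cs}{\ell+p\sigma}\Big).
\end{equation}
To prove this, let $n=\lfloor as/(\ell+p\sigma)\rfloor$ with $a$ small, and $t_0=n/(eK)^2$. If $n=0$, use Theorem \ref{th1}. Otherwise cut the paths, up to time $\min(t_0,T)$, into at most $3(\ell+p\sigma)$ pieces of constant velocity and duration at most $t_0/(1+\sigma)$. Among the modes with $K/2\le|k|<K$, require the sensor's reading to vanish to order $n$ at the start of every piece. This leaves a subspace of dimension at least $cs$. On each piece the reading is a sum of exponentials whose rates have modulus at most $K^2(1+\sigma)$ and nonpositive real part. Taylor's formula gives (\ref{small}), and the end of the proof of Theorem \ref{th2} gives (\ref{straight}).

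For constant velocities $\ell=p$, and the exponent in (\ref{straight}) is $cR^d$. For $v\ge K$ the optimal exponent has order $R$. For fixed sensors the exponent in (\ref{straight}) is $cs/p$. $\Box$

\section{Conclusions}

For the heat equation with many modes, we have bounded what the optimization of sensor paths can do for the unobservability index. In convex and $C^1$ domains, for $v\ge K$, the exponent has order $(sK/(pv))^{1/d}$. In a cube, for $v\le K$ and $L\le R^{1/11}$, it has order $(s/p)^{1/d}L^{1-1/d}$. In the remaining cases with $v<K$, Theorem \ref{th1} leaves a gap of a factor $L$ in the exponent. The best constants in the exponents are not determined. Our paths depend on $s$, $p$ and $v$, and obey no bound on acceleration. The nonlinear equations of \cite{KXG} are not covered.

\end{document}
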